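# How Many Poses Does an Equivariant Neural Field Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduction to the isotropy supplies maximally expressive invariants for Equivariant Neural Fields with latent poses in any homogeneous space. We determine how far this freedom can reduce the number of latents when signals are encoded continuously and equivariantly. For signals of bandwidth $L$ on the sphere, the optimal number of poses is $L(L+1)/2+O(1)$. With fewer than $L(L+1)/2$ poses, some signal is reconstructed no better than by the zero function, whatever the decoder and the context dimension. For a natural family on $\mathbb R^3$, no homogeneous space of $SE(3)$ saves more than a fraction $O(\log L/L)$ of the poses needed with positions alone. The spherical count also holds for the Equivariant Neural Eikonal Solver.

## 1 Introduction

A latent code is geometrically useful when it moves with the signal that it describes. *Equivariant Neural Fields* (ENFs) pursue this goal by storing a signal as an unordered cloud of $N$ pose–context pairs (Wessels et al., 2025; García-Castellanos et al., 2025). A group $G$ moves the poses and leaves the contexts unchanged.

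Originally, poses were elements of $G$. García-Castellanos et al. (2026) allow any homogeneous space $G/H$ and compute separating invariants through the equivalence $(X\times G/H)/G\cong X/H$. They leave the comparison of conditioning spaces to future work. Their guarantee concerns what a decoder can read from a latent. It does not say how many latents a family of signals requires.

The known constraint on this number comes from stabilizers: a cloud must share the symmetries of its signal (Pérez Rey et al., 2023). At bandwidth $L$ on the sphere, $O(L)$ poses meet this constraint. Since contexts can be arbitrarily long, one might expect that many to suffice. Further related work is discussed in Appendix A.

In this work, we show that continuity forces about one pose for every two dimensions of the signal space.

- On $S^2$, the optimal number is $L(L+1)/2$, up to an absolute additive constant (Theorem 2.2).
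- Below $L(L+1)/2$, the worst-case relative error is at least $1$ (Theorem 2.1).
- Orientations, frames and steerable contexts of bounded degree cannot lower the leading term (Theorems 2.1 and 2.3).

The optimal encoder takes its contexts from the reduction to the isotropy, so the bound is attained within that framework.

## 2 Main Result

The standard facts that we use are collected as (F1)–(F6) in Appendix B.

**Problem Formulation.** Let $G$ act on a manifold $X$. A *family* $\mathcal F$ is a $G$-space of real functions on $X$, with $(gu)(x)=u(g^{-1}x)$ and jointly continuous evaluation. For a pose space $\mathcal P$, put $\mathcal Z=\mathcal P\times\mathbb R^d$, with trivial action on $\mathbb R^d$. Clouds are points of $\mathrm{SP}^N(\mathcal Z)=\mathcal Z^N/S_N$.

An *encoder* is a continuous equivariant map $E:\mathcal F\to\mathrm{SP}^N(\mathcal Z)$. A *decoder* is a continuous invariant function $f_\theta:X\times\mathrm{SP}^N(\mathcal Z)\to\mathbb R$. The pair is *lossless* if $f_\theta(\cdot,E(u))=u$ for all $u\in\mathcal F$. The **pose number** $\nu(\mathcal F,\mathcal P)$ is the least $N$ for which a lossless pair exists for some $d$, or $\infty$ if there is none.

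Unless stated otherwise, $G=SO(3)$, and $T$ is the circle of rotations about $e_3$. Let $\mathcal H_\ell$ be the real spherical harmonics of degree $\ell$. We consider the unit sphere $S(V)$ of a space of continuous signals

$$V\cong\bigoplus_{\ell=1}^L\mathcal H_\ell^{\oplus m_\ell},\qquad V\subset L^2(X),\qquad a(V):=\sum_{\ell=1}^L\ell\,m_\ell,$$

where $X$ carries an invariant measure. We call $V$ *gapless* if every $m_\ell\ge1$. The main example is $V_L=\mathcal H_1\oplus\dots\oplus\mathcal H_L$, the mean-zero signals of bandwidth $L$ on $S^2$.

Write $\mathbb C_k$ for the representation of $T$ of weight $k$. The orthogonal complement of the fixed space $V^T$ is

$$U\cong\bigoplus_\ell(\mathbb C_1\oplus\dots\oplus\mathbb C_\ell)^{\oplus m_\ell}.\tag{1}$$

It has $a(V)$ weights, whose product is $\prod_\ell(\ell!)^{m_\ell}$.

**Approach Overview.** For the lower bounds, we find a signal in $S(U)$ whose latents are all fixed by $T$. For the upper bound, we compress $S(V)$ to a space of dimension $2a(V)+O(1)$ without creating axial symmetries. We then take the roots of a generic binary form as poses.

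### 2.1 Lower Bounds

**Lemma 2.1 (Divisibility).** *Let $Q=\bigoplus_{i=1}^a\mathbb C_{k_i}$ and $R=\bigoplus_{j=1}^M\mathbb C_{n_j}$ have positive weights. Let a finite group $\Gamma$ act unitarily on $R$, commuting with $T$. If there is a continuous $T$-equivariant map $S(Q)\to S(R)/\Gamma$, then*

$$a\le M\qquad\text{and}\qquad k_1\cdots k_a\ \text{ divides }\ |\Gamma|\,n_1\cdots n_M.$$

*Proof.* See Appendix C.1.

The case of trivial $\Gamma$ is known (Błaszczyk et al., 2017, Lemma 4.2). We need $\Gamma=S_N$.

> **Intuition for the divisibility condition.** An unordered cloud of $N$ points in the plane is the root set of a polynomial $x^N+c_1x^{N-1}+\dots+c_N$. Rotating the cloud by $\vartheta$ multiplies $c_k$ by $e^{ik\vartheta}$. Thus $N$ planar points carry the frequencies $1,\dots,N$, whose product is $N!$. Points with more vector coordinates can carry more frequencies, but the product must still divide $N!$.

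Let $s_q(\ell)$ be the digit sum of $\ell$ in base $q$, and let $C_q\subset T$ be cyclic of order $q$.

**Theorem 2.1 (Too Few Poses).** *Let $\mathcal Z$ be a metrizable $T$-space, and let $E:S(V)\to\mathrm{SP}^N(\mathcal Z)$ be continuous and $T$-equivariant. Assume one of the following:*

1. *$\mathcal Z=\mathcal P\times\mathbb R^d$ with $\mathcal P=S^2$ or $\mathbb R^3$, and $N<a(V)$;*
2. *$\mathcal Z^{C_q}=\mathcal Z^T$ for some prime $q$, and $N<a(V)-\sum_\ell m_\ell\,s_q(\ell)$.*

*Then there is $u\in S(U)$ whose latents are all fixed by $T$. Consequently, every $T$-invariant decoder satisfies*

$$\|u-f_\theta(\cdot,E(u))\|_{L^2}\ge\|u\|_{L^2}=1.$$

*Proof.* See Appendix C.2.

**Remark 2.1.** Part 2 does not restrict the dimension of $\mathcal Z$. It applies with $q=2$ to every spherical and three-dimensional pose space of García-Castellanos et al. (2026), including $\mathbb R^3\times S^2$, the Stiefel manifolds and the groups themselves. If these latents also carry steerable features of degree at most $\ell_0$, any prime $q>\ell_0$ works. For $V_L$ and fixed $q$, the bound is $L(L+1)/2-O(L\log L)$.

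### 2.2 A Matching Construction

The construction starts from a property of $SO(3)$ that fails for the circle by Lemma 2.1.

**Lemma 2.2.** *There is a finite-dimensional orthogonal representation $R_0$ with $R_0^G=0$ such that every $V$ as above admits a continuous equivariant map $S(V)\to S(R_0)$.*

This is a consequence of classical constructions of equivariant self-maps of degree zero, credited in Appendix A. We give a direct proof in Appendix C.3.

**Proposition 2.1 (Choice of Poses).** *There is an absolute constant $C$ with the following property. For every gapless $V$, there are $N\le a(V)+C$ and a continuous equivariant map $\Pi:S(V)\to\mathrm{SP}^N(S^2)$ such that $\Pi(u)$ has more than $2|G_u|$ distinct points whenever the stabilizer $G_u$ is finite.*

*Proof.* See Appendix C.4.

**Theorem 2.2 (Pose Number).** *For every gapless $V$,*

$$a(V)\le\nu(S(V),S^2)\le a(V)+C.$$

*In particular,*

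$$\boxed{\ \frac{L(L+1)}2\le\nu(S(V_L),S^2)\le\frac{L(L+1)}2+C.\ }$$

*Proof.* The lower bound is Theorem 2.1(1). For the upper bound, let $I:V\to\mathbb R^d$ list separating polynomial $T$-invariants (F2). Choose any $\rho:S^2\to G$ with $\rho(p)p=e_3$, and set $\gamma(u,p)=I(\rho(p)u)$. By the orbit equivalence $(V\times S^2)/G\cong V/T$ (García-Castellanos et al., 2026, Lemma 2.1), $\gamma$ is invariant and separates $G$-orbits. It is continuous because $\gamma(u,ge_3)=I(g^{-1}u)$. Define the encoder

$$E(u)=\{(p,\gamma(u,p)):p\in\Pi(u)\},\tag{2}$$

counted with multiplicity.

Suppose $E(u)=E(u')$. For each $p\in\Pi(u)$ we have $\gamma(u,p)=\gamma(u',p)$, so some rotation $g_p$ fixes $p$ and sends $u$ to $u'$.

If $G_u$ is finite, only $|G_u|$ rotations send $u$ to $u'$. One of them therefore fixes three distinct points of $S^2$ and is the identity. If $G_u$ is infinite, it contains a circle, and $\Pi(u)$ lies on the axis of that circle. Then $g_p\in G_u$. In both cases $u'=u$.

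Thus $E$ is an embedding of a compact space. The function $(x,E(u))\mapsto u(x)$ is continuous and invariant on a closed set, and it extends to a decoder by (F1). ∎

### 2.3 Properties of the Pose Number

The proofs for this subsection are in Appendix C.5.

#### 2.3.1 Choice of Conditioning Space

On spheres, symmetry alone determines the conditioning space.

**Proposition 2.2.** *Let $G=SO(n)$, let $H$ be a closed subgroup, and let $\mathcal F$ consist of the unit-norm, mean-zero signals of bandwidth $L\ge2$ on $S^{n-1}$. For $n=3$, the number $\nu(\mathcal F,G/H)$ is finite only if $G/H\cong S^2$. For $n\ge4$, it is always infinite.*

In Euclidean space there is a real choice. Let $V'_L$ consist of the functions $e^{-\|x\|^2}P(x)$ on $\mathbb R^3$, with $P$ a polynomial of degree at most $L$, that have mean zero on every sphere about the origin. Here $m_\ell=\lfloor(L-\ell)/2\rfloor+1$, so $a(V'_L)=L^3/12+O(L^2)$. Let $\mathcal F_L$ be the family of all translates of $S(V'_L)$. Each member determines its centre, and we topologize $\mathcal F_L$ as $\mathbb R^3\times S(V'_L)$.

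**Theorem 2.3 (Positions Are Asymptotically Optimal).** *Let $G=SE(3)$ and $a=a(V'_L)$. Then*

$$a\le\nu(\mathcal F_L,\mathbb R^3)\le a+C+1,\qquad\nu(\mathcal F_L,\mathbb R^3\times S^2)\le a+C.$$

*For every closed subgroup $H\le SE(3)$,*

$$\nu(\mathcal F_L,G/H)\ge a-\sum_\ell m_\ell\,s_3(\ell)=\Bigl(1-O\bigl(\tfrac{\log L}{L}\bigr)\Bigr)a.$$

#### 2.3.2 The Role of Symmetric Signals

Discarding every signal with a rotational symmetry saves at most about half of the poses.

**Proposition 2.3.** *Let $\mathcal F^\circ=\{u\in S(V):G_u=\{e\}\}$. Then $\nu(\mathcal F^\circ,S^2)\ge\lfloor(a(V)-1)/2\rfloor$.*

**Remark 2.2.** Without continuity, any multiple $N$ of $120$ with $N\ge\max\{6L,180\}$ suffices. Choose one signal $u$ in each orbit. If $G_u$ is finite, take three free $G_u$-orbits in $S^2$. Pad with points on the main axis, or with free orbits in the polyhedral cases. If $G_u$ is infinite, use the two ends of its axis. Extending equivariantly makes (2) injective, by the same proof. The quadratic cost is therefore the cost of continuity.

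## 3 Use Case: Equivariant Neural Eikonal Solvers

For $u\in S(V_L)$, consider the slowness field $1+\varepsilon u$ on $S^2$, with $\varepsilon>0$ small enough that all these fields are positive. Let $\tau_u(s,r)$ be the least travel time from $s$ to $r$, and put $\mathcal T_L=\{\tau_u\}\subset C(S^2\times S^2)$. For spherical poses, García-Castellanos et al. (2026) give the separating invariants

$$\operatorname{Inv}(s,r,p)=\bigl(\|s-r\|^2,\ \|s-p\|^2,\ \|r-p\|^2,\ \det(s,r,p)\bigr).$$

Away from antipodal pairs, pooling these invariants already attains the optimal count.

**Corollary 3.1.** *We have $L(L+1)/2\le\nu(\mathcal T_L,S^2)\le L(L+1)/2+C$. Moreover, let $E(u)=\{(p_i,c_i)\}$ be the encoder (2). For every $\delta>0$, there are a polynomial map $\varphi$ and a continuous function $\Lambda$ such that*

$$\tau_u(s,r)=\Lambda\Bigl(\sum_{i=1}^N\varphi\bigl(\operatorname{Inv}(s,r,p_i),c_i\bigr)\Bigr)\qquad\text{for all }u\text{ and all }\|s+r\|\ge\delta.$$

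*Proof.* The map $u\mapsto\tau_u$ is continuous and equivariant. It is injective, since $\tau_u(s,r)/\|s-r\|\to1+\varepsilon u(s)$ as $r\to s$. Hence $\mathcal T_L\cong S(V_L)$ as $G$-spaces. By (F1), an encoder of a compact family has a lossless decoder exactly when it is injective. The two pose numbers therefore agree.

Let $\varphi$ list all monomials of degree at most $N$. These power sums determine a multiset of $N$ points. Suppose $(s,r,u)$ and $(s',r',u')$ give the same sum. Then $\|s-r\|=\|s'-r'\|$, so after rotating the second triple we may assume $(s',r')=(s,r)$.

If $s=r$, both travel times vanish. Otherwise $s,r,s\times r$ is a basis, and $\operatorname{Inv}(s,r,p)$ determines $p$. Then $E(u)=E(u')$, so $u=u'$. The travel time thus factors through the sum. It does so continuously because the domain is compact, and Tietze's theorem gives $\Lambda$. ∎

## 4 Discussion and Future Work

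We determined the number of poses of a lossless ENF up to an additive constant, for spherical poses on $S^2$ and for positions in $\mathbb R^3$. Larger contexts cannot lower this number, and other homogeneous spaces cannot lower its leading term.

The lower bounds are worst-case statements about continuous, exactly equivariant encoders. They also cover autodecoding whenever the decoder maps a compact invariant set of clouds bijectively onto the family, since its inverse is then an encoder. They do not cover fitting procedures that break the symmetry through their initialization.

The upper bounds are existence results, and we have not optimized $C$. The exact value of $\nu(S(V_L),S^2)$, the second-order term for $\mathbb R^3\times S^2$, and matching upper bounds for groups containing reflections remain open.

## A Related Work

The closest model is that of Pérez Rey et al. (2023), who encode a datum by $N$ group elements and an invariant vector. They show that these elements must contain a coset of the stabilizer. Dym et al. (2024) rule out continuous canonicalizations for rotations of point clouds, and finite continuity-preserving unweighted frames for $SO(2)$. For weighted rotation frames they give upper bounds. Topological obstructions to autoencoding appear in de Haan and Falorsi (2018), and Lin et al. (2026) study when equivariant features avoid enlarging stabilizers. We know of no earlier superlinear bound in $L$ on the number of spherical poses.

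Borsuk–Ulam arguments bound the number of real parameters in continuous codes (DeVore et al., 1989; Syed et al., 2026). In our setting $d$ is unrestricted, so a parameter count places no constraint on $N$.

Several ingredients of the upper bound are borrowed. Equivariant self-maps of degree zero go back to Floyd, Conner and Montgomery (1962), and Oliver (1976). Bartsch (1992) shows that, for groups such as $SO(3)$, representation spheres of unbounded dimension can map to a single sphere without fixed points. The table in Appendix C.3 describes an idempotent of the Burnside ring (tom Dieck, 1979). Reading a binary form as a cloud on $S^2$ is due to Majorana (1932). Our genericity argument follows the semialgebraic dimension counts of Dym and Gortler (2022).

## B Mathematical Preliminaries

In this section, groups are compact Lie groups and representations are finite-dimensional. A general reference is Bredon (1972).

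**(F1)** A continuous equivariant map from a closed invariant subset of a metrizable $G$-space to a representation extends equivariantly. One applies Tietze's theorem and averages.

**(F2)** Every $G/K$ with $K$ closed is an orbit in some representation. Finitely many invariant polynomials separate the orbits of a representation $Q$. For any representation $W$, there are finitely many equivariant polynomial maps $Q\to W$ whose values at each $y$ span $W^{G_y}$. For the last claim, take generators of the module of equivariant polynomial maps. Their span at $y$ is dense in $W^{G_y}$ by (F1), polynomial approximation and averaging.

**(F3)** A closed smooth $G$-manifold is a finite complex of cells $G/J\times D^j$ (Illman, 1983). For a finite group $\Gamma$, a closed smooth $\Gamma$-manifold $M$ has an equivariant triangulation (Illman, 1978). By the transfer, $|\Gamma|$ annihilates the kernel of $H^*(M/\Gamma;\mathbb Z)\to H^*(M;\mathbb Z)$, even if the action is not free (Bredon, 1972, III.2).

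**(F4)** A smooth circle action on a closed manifold satisfies $\chi(M)=\chi(M^T)$.

**(F5)** Semialgebraic maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fibre (Bochnak et al., 1998).

**(F6)** Up to conjugacy, the proper closed subgroups of $SO(3)$ are $C_k$, the dihedral groups $D_k$ of order $2k$, the polyhedral groups $A_4,S_4,A_5$, and $T,O(2)$. Each lies in a conjugate of $O(2)$, $S_4$ or $A_5$. The normalizer of $D_k$ is $D_{2k}$ for $k\ge3$. The normalizer of $D_2$, $A_4$ and $S_4$ is $S_4$, and $A_5$ is its own normalizer. Two distinct circles generate $SO(3)$.

## C Proofs

### C.1 Proof of Lemma 2.1

Fix $r\ge\max\{a,M\}$. For a $T$-space $B$, put $B_T=(B\times S^{2r+1})/T$. It maps to $\mathbb{CP}^r$, whose integral cohomology is $\mathbb Z[c]/(c^{r+1})$. We also write $c$ for its pullbacks.

The space $S(Q)_T$ is the sphere bundle of a vector bundle with Euler class $\pm k_1\cdots k_a\,c^a$. By the Gysin sequence, this class generates the kernel of $H^*(\mathbb{CP}^r)\to H^*(S(Q)_T)$. Likewise, $n_1\cdots n_M\,c^M$ vanishes on $S(R)_T$.

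The group $\Gamma$ acts smoothly on the closed manifold $S(R)_T$, with quotient $(S(R)/\Gamma)_T$. By (F3), the class $|\Gamma|\,n_1\cdots n_M\,c^M$ vanishes on this quotient. Pulling back along the given map, it vanishes on $S(Q)_T$. It is therefore a nonzero multiple of $k_1\cdots k_a\,c^a$ in $\mathbb Z[c]/(c^{r+1})$, which gives both claims. ∎

### C.2 Proof of Theorem 2.1

Suppose that every $E(u)$ with $u\in S(U)$ has a latent outside $\mathcal Z^T$.

*Case 1.* The map $\psi(p,c)=p_1+ip_2\in\mathbb C_1$ is equivariant and vanishes exactly on $\mathcal Z^T$. Applying it to each latent and normalizing gives an equivariant map $S(U)\to S(\mathbb C_1^N)/S_N$. Lemma 2.1 yields $a(V)\le N$, a contradiction.

*Case 2.* For each $u\in S(U)$, choose a latent $z$ of $E(u)$ with finite stabilizer $C_n$. By hypothesis, $q\nmid n$. By (F1), the map $e^{i\vartheta}z\mapsto e^{in\vartheta}$ extends to an equivariant map $\mathcal Z\to\mathbb C_n$. This extension is nonzero on some latent of $E(u')$ for all $u'$ near $u$.

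By compactness, finitely many such maps combine into $\psi:\mathcal Z\to R$ that is nonzero on some latent of every $E(u)$, $u\in S(U)$. All weights of $R$ are prime to $q$. We obtain an equivariant map $S(U)\to S(R^N)/S_N$. Lemma 2.1 and (1) give, for the $q$-adic valuation,

$$\sum_\ell m_\ell\,v_q(\ell!)\le v_q(N!).$$

Legendre's formula $(q-1)v_q(n!)=n-s_q(n)$ now yields $\sum_\ell m_\ell(\ell-s_q(\ell))\le N$, a contradiction.

Hence some $u\in S(U)$ has only $T$-fixed latents, and $f_\theta(\cdot,E(u))$ is $T$-invariant. The $T$-average of $u$ is zero. So this function is orthogonal to $u$ if it lies in $L^2$, and the error is infinite otherwise. ∎

### C.3 Proof of Lemma 2.2

**Step 1: A manifold with prescribed Euler characteristics.** Let $\Theta$ be the closed surface with $\chi(\Theta)=-1$, with trivial action. Define

$$M=G/O(2)\sqcup G/S_4\sqcup G/A_5\sqcup\bigl[(G/A_4\sqcup G/D_5\sqcup G/D_4\sqcup G/D_3\sqcup G/D_3)\times\Theta\bigr].$$

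We claim that $\chi(M^J)=1$ for every proper closed subgroup $J$.

The $J$-fixed points of $G/O(2)$ are the $J$-invariant lines. For finite $K$ and finite noncyclic $J$,

$$|(G/K)^J|=\frac{|N_G(J)|}{|K|}\cdot\#\{J'\le K:J'\text{ is conjugate to }J\text{ in }G\}.$$

With (F6), this gives the following counts.

| $J\backslash K$ | $O(2)$ | $S_4$ | $A_5$ | $A_4$ | $D_5$ | $D_4$ | $D_3$ |
|---|---|---|---|---|---|---|---|
| *coefficient in $\chi$* | $1$ | $1$ | $1$ | $-1$ | $-1$ | $-1$ | $-2$ |
| $D_2$ | 3 | 4 | 2 | 2 | 0 | 6 | 0 |
| $D_3$ | 1 | 2 | 2 | 0 | 0 | 0 | 2 |
| $D_4$ | 1 | 2 | 0 | 0 | 0 | 2 | 0 |
| $D_5$ | 1 | 0 | 2 | 0 | 2 | 0 | 0 |
| $A_4$ | 0 | 1 | 2 | 2 | 0 | 0 | 0 |
| $S_4$ | 0 | 1 | 0 | 0 | 0 | 0 | 0 |
| $A_5$ | 0 | 0 | 1 | 0 | 0 | 0 | 0 |
| $D_k\ (k\ge6),\ T,\ O(2)$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 |

Each weighted row sum is $1$. For cyclic $J\subset T$, including the trivial group, $T$ acts on $M^J$, and (F4) gives $\chi(M^J)=\chi(M^T)=1$.

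**Step 2: Embedding in a sphere.** For each of the eight components, realize $G/K$ as the orbit of a unit vector in a representation $Q_i$ (F2). Discarding trivial summands and rescaling, we may assume $Q_i^G=0$. Embed the other factor, a point or $\Theta$, in an open hemisphere of $S^4$. Then $(v,y)\mapsto v\otimes y$ embeds the component in $S(Q_i\otimes\mathbb R^5)$.

Thus $M$ is an invariant submanifold of $\Sigma=S(R_0)$, where $R_0=\bigoplus_iQ_i\otimes\mathbb R^5$. By (F6), $\Sigma^J$ is a sphere of dimension at least $4$ for every proper closed $J$.

**Step 3: A self-map of degree zero on all fixed spheres.** Choose a smooth invariant $h:\Sigma\to\mathbb R$, with regular value $0$, such that $\{h\le0\}$ is a tubular neighbourhood of $M$. Using the spherical gradient, define the equivariant map

$$\phi(\zeta)=\frac{h(\zeta)\zeta+\nabla h(\zeta)}{\|h(\zeta)\zeta+\nabla h(\zeta)\|}.$$

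On any sphere, a map of this form has degree $1-\chi(\{h\le0\})$. To check this classical formula, perturb $h$ to a Morse function and consider $(t,\zeta)\mapsto(h(\zeta)+t)\zeta+\nabla h(\zeta)$ for $t\ge0$. For large $t$, its normalization has degree $1$. Its zeros correspond to the critical points with $h<0$. At such a zero, the derivative is $1\oplus\operatorname{Hess}h$, with sign $(-1)^{\mathrm{index}}$. These signs sum to $\chi(\{h\le0\})$.

On $\Sigma^J$, the vector $\nabla h$ is $J$-fixed, so it is also the gradient of $h|_{\Sigma^J}$. The set $\{h\le0\}^J$ deformation retracts onto $M^J$. By Step 1, $\phi:\Sigma^J\to\Sigma^J$ has degree zero, and it is null-homotopic by Hopf's theorem.

**Step 4: Extension over cells.** By (F3), $S(V)$ has finitely many cells $G/J\times D^j$, and each $J$ is proper. Cells with $j=0$ can be mapped to $\Sigma$ because $\Sigma^J\ne\emptyset$. Suppose an equivariant map $\beta$ is defined on a subcomplex. It extends over the next cell if the induced map $S^{j-1}\to\Sigma^J$ is null-homotopic. By Step 3, this holds after replacing $\beta$ with $\phi\circ\beta$. Induction on the cells completes the proof. ∎

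### C.4 Proof of Proposition 2.1

Let $\beta:S(V)\to\Sigma=S(R_0)$ be given by Lemma 2.2, and let $L_0$ be the highest degree in $R_0$. Put

$$b=\dim\Sigma+10,\qquad C_0=b\max\{b,L_0,30\},\qquad C=C_0+4.$$

These constants do not depend on $V$. Write $a=a(V)$ and $a_k=\sum_\ell m_\ell\lfloor\ell/k\rfloor$. Let $N$ be the least multiple of $4$ exceeding $a+C_0$.

**Step 1: Compression.** For a line $\lambda$ through the origin, let $T_\lambda$ be its circle of rotations, and let $U_\lambda=(V^{T_\lambda})^\perp$.

The points of $\Sigma$ with infinite stabilizer form the set $\Sigma_\infty=G\cdot\Sigma^T$. By (F6), each such point $\zeta$ is fixed by exactly one circle $T_{\lambda(\zeta)}$. Hence $G\times_{O(2)}\Sigma^T\to\Sigma$ is injective. It is also an immersion. Indeed, suppose $\xi\zeta+v=0$, with $\zeta\in\Sigma^T$, $\xi\perp\operatorname{Lie}T$ and $v\in R_0^T$. Averaging over $T$ gives $v=0$, and then $\xi=0$. So $\Sigma_\infty$ is a compact submanifold on which $\lambda$ is continuous.

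Choose $\epsilon>0$ so that the nearest-point projection onto $\Sigma_\infty$ is well defined and continuous within Euclidean distance $\epsilon$. Extend $\lambda$ along this projection, and set

$$t(\zeta)=\max\{0,\,1-\operatorname{dist}(\zeta,\Sigma_\infty)/\epsilon\}.$$

Both $t$ and $\lambda$ are semialgebraic, $t$ is invariant, and $\lambda$ is equivariant. Define the invariant semialgebraic set

$$Y=(\Sigma\times\{0\})\cup\{(\zeta,v):t(\zeta)>0,\ v\in U_{\lambda(\zeta)}\}\subset R_0\oplus V$$

and the continuous equivariant map

$$\eta:S(V)\to Y,\qquad\eta(u)=\bigl(\zeta,\ t(\zeta)\operatorname{proj}_{U_{\lambda(\zeta)}}u\bigr),\quad\zeta=\beta(u).$$

Here and below, a product with $t(\zeta)=0$ is read as zero.

The points of $Y$ with infinite stabilizer form $Y_\infty=\Sigma_\infty\times\{0\}$. If $\eta(u)\in Y_\infty$, then $u$ is fixed by $T_{\lambda(\zeta)}$. Consequently,

$$G_u\text{ finite}\quad\Longrightarrow\quad G_{\eta(u)}\text{ is finite and contains }G_u.\tag{3}$$

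**Step 2: Binary forms.** Let $W$ be the space of complex binary forms of degree $N$. Since $N$ is even, the action of $SU(2)$ descends to $G$, with weights $-N/2,\dots,N/2$. Taking roots in $\mathbb{CP}^1=S^2$ gives a continuous equivariant map $W\setminus\{0\}\to\mathrm{SP}^N(S^2)$.

For every finite $K\le G$,

$$\dim_{\mathbb R}W^K\ge2N/|K|-4.\tag{4}$$

Indeed, the complex dimension is $2\lfloor N/(2k)\rfloor+1$ for $C_k$, and at least $\lfloor N/(2k)\rfloor$ for $D_k$. For polyhedral $K$, average the character $\sin((N+1)\vartheta/2)/\sin(\vartheta/2)$. Away from the identity, its modulus is at most $1/\sin(\pi/5)<2$.

Let $B_K\subset W^K$ consist of zero and the forms with at most $2|K|$ distinct roots. Such a root set consists of at most two free $K$-orbits, together with some of the finitely many points with nontrivial stabilizer in $K$. There are finitely many patterns of multiplicities, and the roots determine the form up to a complex scalar. Thus $B_K$ is semialgebraic, with

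$$\dim B_K\le2+2+2=6.\tag{5}$$

**Step 3: Dimension count.** We claim that every finite stabilizer $K$ of a point of $Y$ satisfies

$$\dim Y^K+6<\dim_{\mathbb R}W^K.\tag{6}$$

Each nonempty fibre of $Y^K\to\Sigma$ is either $\{0\}$ or $U_\lambda^K$ for a $K$-invariant line $\lambda$. If there is no such line, then $|K|\le60$ and $\dim Y^K\le\dim\Sigma$. In that case (6) follows from (4) and $N>30b$.

Otherwise, choose an invariant line maximizing $\dim U_\lambda^K$, and put $k=|K\cap T_\lambda|$. If $K\subset T_\lambda$, then $\dim U_\lambda^K=2a_k$. If not, then $|K|=2k$ and $\dim U_\lambda^K=a_k$, because a half-turn reversing $\lambda$ reflects each weight plane of each $\mathcal H_\ell$. In both cases,

$$\dim Y^K\le\dim\Sigma+2ka_k/|K|,\qquad|K|\le2k.$$

By (4), it suffices to show $N>ka_k+bk$.

We have $k\le\max\{L,L_0\}$, since otherwise every $K$-fixed vector of $R_0\oplus V$ would be fixed by $T_\lambda$. If $k\le L_0$, then $ka_k+bk\le a+bL_0<N$. If $k\le L$, gaplessness gives

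$$a-ka_k=\sum_\ell m_\ell\,(\ell\bmod k)\ge k(k-1)/2,$$

and therefore

$$ka_k+bk\le a+bk-k(k-1)/2\le a+b(b+1)/2<N.$$

This proves (6).

**Step 4: A generic equivariant map.** Fix a nonzero linear equivariant map $e\mapsto\omega_e$ from $\mathbb R^3$ to the binary quadratic forms. Define

$$F_0:Y\to W,\qquad F_0(\zeta,v)=t(\zeta)\,\omega_e^{N/2},$$

where $e$ is a unit vector on $\lambda(\zeta)$. The sign of $e$ is irrelevant because $N/2$ is even. The map $F_0$ is continuous, equivariant and semialgebraic, and it has no zero on $Y_\infty$.

Take polynomial maps $P_1,\dots,P_n:R_0\oplus V\to W$ as in (F2). For $\alpha\in\mathbb R^n$, set

$$F_\alpha(y)=F_0(y)+\operatorname{dist}(y,Y_\infty)\sum_j\alpha_jP_j(y).$$

If $G_y=K$ is finite, then $\alpha\mapsto F_\alpha(y)$ is an affine surjection onto $W^K$. By (F5), (5) and (6), the semialgebraic set

$$\{(y,\alpha)\in Y\times\mathbb R^n:G_y=K,\ F_\alpha(y)\in B_K\}$$

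has dimension at most $\dim Y^K+(n-\dim_{\mathbb R}W^K)+6<n$. Its projection to $\mathbb R^n$ has measure zero and depends only on the conjugacy class of $K$. There are countably many classes, so some $\alpha$ avoids all these projections.

For this $\alpha$, the map $F_\alpha$ never vanishes, and $F_\alpha(y)$ has more than $2|G_y|$ distinct roots whenever $G_y$ is finite. Let $\Pi(u)$ be the multiset of roots of $F_\alpha(\eta(u))$. By (3), it has the required property. ∎

### C.5 Proofs of the Properties

Throughout, we use that a connected group fixing a signal fixes each of its finitely many latents.

**Proof of Proposition 2.2.** A linear signal $u$ is fixed by $SO(n-1)$, so a conjugate of $H$ contains this group. The closed subgroups containing $SO(n-1)$ are itself, its normalizer $O(n-1)$, and $G$. In the last two cases, $SO(n-1)$ fixes a unique point of $G/H$, which $O(n-1)$ also fixes. Then $E(-u)=E(u)$, which is impossible. Hence $G/H\cong S^{n-1}$.

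For $n\ge4$, the signal proportional to $x_1^2+x_2^2-2/n$ is fixed by $SO(2)\times SO(n-2)$. This group fixes no point of $S^{n-1}$. ∎

**Proof of Theorem 2.3.** *Upper bounds.* Start from the encoder $\{(p_i,c_i)\}$ of (2) for $V'_L$. For $\mathcal P=\mathbb R^3\times S^2$, use the poses $(0,p_i)$. For $\mathcal P=\mathbb R^3$, keep the poses $p_i$ and add one latent at $-\sum_ip_i$, marked by an extra context coordinate.

In both cases we obtain an injective $SO(3)$-encoder whose positions have barycentre zero. By (F1), it has a lossless $SO(3)$-decoder $f^0$. Encode a translated signal by the translated cloud, and set $f_\theta(x,z)=f^0(x-\bar z,z-\bar z)$, where $\bar z$ is the barycentre of the positions. This is a lossless pair for $SE(3)$.

*Lower bounds.* For $\mathcal P=\mathbb R^3$, restrict to centred signals and apply Theorem 2.1(1).

Now suppose $\nu(\mathcal F_L,G/H)<\infty$. The family contains a $T$-invariant signal, so we may assume $T\subset H$. We claim that if $H$ contains a rotation $h$ of order $3$ about an affine line $\lambda$, then it contains all rotations about $\lambda$. There are three cases.

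- If $\lambda$ is the axis of $T$, there is nothing to prove.
- If $\lambda$ is a different parallel line, a commutator of $h$ with an element of $T$ is a nonzero horizontal translation. Its $T$-conjugates generate all horizontal translations, and one of these conjugates $T$ to the rotations about $\lambda$.
- Otherwise, $T$ and $hTh^{-1}$ have nonparallel axes, so $H$ maps onto $SO(3)$. The translations in $H$ form a rotation-invariant subgroup, which is $\mathbb R^3$ or $0$. In the first case $H=G$. In the second, $H\cong SO(3)$ is compact, so it is the full stabilizer of a point. That point lies on $\lambda$.

The claim says that $(G/H)^{C_3}=(G/H)^T$. Theorem 2.1(2) with $q=3$ gives the bound. Finally, $\sum_\ell m_\ell\,s_3(\ell)=O(L^2\log L)$. ∎

**Proof of Proposition 2.3.** Write $a=a(V)$ and assume $a\ge3$, since otherwise there is nothing to prove. For $k\ge2$, the space $V^{C_k}$ has codimension $2a-2a_k\ge a$, and it equals $V^T$ for $k>L$. Letting the axis vary, the vectors with nontrivial stabilizer form a closed semialgebraic cone of codimension at least $a-2$. By general position, its complement is $(a-4)$-connected, and so is $\mathcal F^\circ$.

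Put $j=\lfloor(a-1)/2\rfloor$. The sphere $S(\mathbb C_1^j)$ is built from free cells $T\times D^{2i}$ with $i\le j-1$. Since $2j-3\le a-4$, it admits a $T$-equivariant map to $\mathcal F^\circ$.

A lossless encoder cannot place all poses of a signal in $\mathcal F^\circ$ on the axis of $T$. As in Case 1 of Appendix C.2, we obtain an equivariant map $S(\mathbb C_1^j)\to S(\mathbb C_1^N)/S_N$. Lemma 2.1 gives $j\le N$. ∎
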